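\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ask}{\mathrm{ask}}
\newcommand{\rd}{\mathrm{read}}

\title{Short Proofs that Accurate Gradients Cost More than Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic convex function can be minimized to error $\eps$ from $O(1/\eps^2)$ samples. Livni showed that estimating its gradients to error $\eps$ along the way can cost more. He proved that $T$ gradient queries of a general analyst require $\Omega(\sqrt T/\eps^2)$ samples. He also proved that an oracle with first-order access that is accurate against gradient descent yields an oracle for adaptive statistical queries.

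We give short, self-contained proofs of both theorems. The first uses a random rotation and the Cauchy--Schwarz inequality, in place of fingerprinting codes and reconstruction attacks. The second uses one maximum of affine functions, together with a quadratic term that halves the accumulated error at every step. The proofs also give stronger conclusions: $\Omega(T/\eps^2)$ samples are necessary in both settings, with no assumption of post-hoc generalization. Up to a logarithmic factor, this is the cost of drawing a fresh batch for every gradient.
\end{abstract}

\section{Introduction}
When one dataset is used to answer many questions, and each question is chosen in view of earlier answers, the answers may stop reflecting the population. Adaptive data analysis \cite{dwork} asks how much data is needed to prevent this. Stochastic convex optimization provides a natural instance. Gradient Descent (GD) asks for the gradient of the population risk at its current point, and the estimate it receives determines where it asks next.

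Optimization itself does not need these estimates to be accurate. Stochastic gradient descent reaches error $\eps$ in $O(1/\eps^2)$ steps with one sample per step \cite{ny}. This led Livni \cite{livni} to the following problem:
\begin{center}
How large must a sample be if each of $T\approx 1/\eps^2$ adaptively chosen gradients\\ is to be estimated to error $\eps$?
\end{center}
His paper has two main theorems. The first is a lower bound of $\Omega(\sqrt T/\eps^2)$ against a general analyst. Its proof starts from the interactive fingerprinting bound of Steinke and Ullman \cite{su} and the reconstruction attack of De \cite{de}, and composes them following Bun, Ullman and Vadhan \cite{buv}. Lyu and Talwar \cite{lt} later obtained a related bound of $\Omega(\sqrt T/(\eps^2\log(1/\eps)))$, for $T$ batches of statistical queries, by a geometric fingerprinting method.

The second theorem concerns GD with learning rate $\eta=O(\eps)$, and oracles that see the objective only through its values and gradients at the iterates. It converts such an oracle into one for $\tilde\Omega(\min\{T,1/\eta\})$ statistical queries. Its proof passes through Boolean analysts and analyzes a recursively defined function under a random embedding. With \cite{posthoc}, it gives a lower bound of $\tilde\Omega(1/\eps^{2.5})$ for oracles that are also post-hoc generalizing. We know of no other proofs of the two theorems.

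\paragraph{Our contribution}
We prove both theorems from first principles. No earlier lower bound is used.

For a general analyst, we show that every accurate answer exposes $\Omega(1/\eps^2)$ sample points, which the analyst then makes useless. The strategy of exposing and removing sample points is due to Hardt and Ullman \cite{hu} and Steinke and Ullman \cite{su}. It is also known, through fingerprinting lemmas, that a single accurate output exposes many points: see Dwork et al.\ \cite{trace} and, closest to our setting, Attias et al.\ \cite{attias}. Our simplification is to use as data a randomly rotated family of vectors with equal pairwise angles. Exposure then follows from one application of the Cauchy--Schwarz inequality. Random rotations are a standard way to confine an algorithm to the span of what it has seen \cite{ws,amir}.

For GD, we keep several ideas of \cite{livni}. The objective encodes the decision tree of the analyst, each node takes two iterations, unvisited coordinates are hidden at random, and ties are broken by a random perturbation. Affine pieces that move mass between coordinates, as ours do, appear in \cite{livnigd}. Our simplification is to make each step erase the previous state and contract the previous error. The analysis then needs a single invariant, and needs neither Boolean analysts nor a recursive construction. It yields $\lfloor T/2\rfloor$ queries for every $\eta\le1$, and these may be vector valued.

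Combining the two arguments shows that the answer to the problem above is $\tilde\Theta(1/\eps^4)$, both for a general analyst and for GD with first-order access. As in \cite{livni}, the dimension is taken as large as needed, and our constructions use exponentially many coordinates. We do not settle the case of GD with an oracle that knows the whole objective.

\section{Background}
We write $\|\cdot\|$ for the Euclidean norm and $\ball^k$ for the closed unit ball of $\R^k$.

\subsection{Adaptive Data Analysis}
A \emph{$k$-dimensional query} on a domain $\X$ is a function $q:\X\to\ball^k$. Ordinary \emph{statistical queries} are the case $k=1$. An analyst picks a distribution $D$ on $\X$, and an oracle receives a sample $S=(x_1,\dots,x_m)\sim D^m$. In round $t$ the analyst sends a query $q_t$, based on $D$ and the earlier answers. The oracle returns $a_t\in\ball^k$, based on $S$ and the interaction so far. Both parties may be randomized. We write $q(D)=\E_{x\sim D}q(x)$ and $q(S)=\frac1m\sum_i q(x_i)$.

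\begin{definition}\label{def:acc}
An oracle is \emph{$(\eps,\gamma,\delta)$-accurate} for $T$ rounds against an analyst if, with probability at least $1-\delta$, the bound $\|a_t-q_t(D)\|\le\eps$ holds in at least $(1-\gamma)T$ rounds. It is \emph{$(\eps,\delta)$-post-hoc generalizing} if, with probability at least $1-\delta$, the bound $\|q_t(S)-q_t(D)\|<\eps$ holds in all rounds.
\end{definition}
We omit $\gamma$ when it is zero. When no analyst is named, the property is required against all analysts.

\subsection{Stochastic Convex Optimization}
An \emph{objective} is a function $f:\R^d\times\X\to\R$ such that every $f(\cdot,x)$ is convex and $1$-Lipschitz. Its population risk is $F(w)=\E_{x\sim D}f(w,x)$. Our proofs use gradients only at points where $f(\cdot,x)$ is differentiable for all $x$. At such points $\nabla F(w)=\E_{x\sim D}\nabla f(w,x)$, and it does not matter how subgradients are chosen elsewhere.

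\section{Problem setup}
We use the model of \cite{livni}. The analyst fixes an objective $f$ and a distribution $D$, and then a \emph{first-order oracle} $\Or_F$ receives $S\sim D^m$. In round $t$ the analyst sends a point $w_t$, and the oracle returns $g_t\in\R^d$. In general the oracle knows $f$. Accuracy and post-hoc generalization are as in Definition~\ref{def:acc}, with the two bounds replaced, respectively, by
\[
\|g_t-\nabla F(w_t)\|\le\eps
\qquad\text{and}\qquad
\Big\|\frac1m\sum_{i=1}^m\nabla f(w_t,x_i)-\nabla F(w_t)\Big\|\le\eps .
\]

\paragraph{Gradient Descent}
GD with learning rate $\eta$ chooses the points
\begin{equation}\label{eq:gd}
w_1=0,\qquad w_{t+1}=\Pi(w_t-\eta g_t),
\end{equation}
where $\Pi$ is the projection onto $\ball^d$. A guarantee \emph{against GD} must hold for every $f$ and $D$.

\paragraph{First-order access}
An oracle has \emph{first-order access} (is an \emph{FOA oracle}) if it is not given $f$. Besides $S$, it receives in round $t$ only the point $w_t$ and the function
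\[
x\mapsto\big(f(w_t,x),\nabla f(w_t,x)\big).
\]
It may remember all of its earlier inputs. This includes oracles that evaluate these functions only on $S$. We take the oracle to be defined on all inputs, by letting it return $0$ wherever its behavior is unspecified.

\section{Main Results}
Our first result concerns a general analyst, and is proved in Section~\ref{sec:general}.

\begin{theorem}\label{thm:one}
Let $0<\eps\le1/10$, $\gamma,\delta\in[0,1)$ and $T\ge1$. For sufficiently large $d$, there are a fixed objective $f$ and a randomized analyst $A$ using $f$, such that every first-order oracle that is $(\eps,\gamma,\delta)$-accurate for $T$ rounds against $A$ has
\[
m\ge\frac{(1-\gamma)\,T}{64\,\eps^2}.
\]
\end{theorem}
Since $T\ge\sqrt T$, this implies \cite[Theorem 4.1]{livni}. The second result is the reduction for GD, proved in Section~\ref{sec:gd}.

\begin{theorem}\label{thm:two}
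Let $0<\eps\le1/200$, $0<\eta\le1$, $\delta>0$ and $T,k\ge1$, and let $d$ be sufficiently large. Suppose that an FOA oracle $\Or_F$ with $m$ samples is $(\eps,\delta)$-accurate for $T$ rounds against GD with learning rate $\eta$. Then there is an oracle $\Or$ with $m$ samples that is $(32\eps,2\delta)$-accurate for $\lfloor T/2\rfloor$ adaptive $k$-dimensional queries on the same domain.

If $\Or_F$ is also $(\eps,\delta)$-post-hoc generalizing against GD, then $\Or$ is $(7\eps,3\delta)$-post-hoc generalizing.
\end{theorem}
The case $k=1$ implies \cite[Theorem 4.2]{livni}, which assumes $\eta=O(\eps)$ and gives parameters $(O(\eps),O(\delta))$ for $\tilde\Omega(\min\{T,1/\eta\})$ queries. Our restrictions on $\eps$ and $\eta$ lose nothing. If either fails, then $\eps=\Omega(1)$, and error bounds of $O(\eps)$ hold trivially.

Finally, we strengthen \cite[Corollary 4.3]{livni} and remove its post-hoc assumption.

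\begin{corollary}\label{cor}
Let $0<\eps\le1/200$, $0<\eta\le1$, $0<\delta<1/2$ and $T\ge2$. For a suitable domain and sufficiently large $d$, every FOA oracle that is $(\eps,\delta)$-accurate for $T$ rounds against GD with learning rate $\eta$ has $m=\Omega(T/\eps^2)$.
\end{corollary}

For comparison, consider the FOA oracle that averages gradients over a fresh batch in each round. For $\gamma,\delta>0$, batches of size $\lceil1/(\gamma\delta\eps^2)\rceil$ make it $(\eps,\gamma,\delta)$-accurate, by the inequalities of Chebyshev and Markov. Batches of size $O(\log(2T/\delta)/\eps^2)$ make it $(\eps,\delta)$-accurate, by McDiarmid's inequality. So for constant $\gamma,\delta>0$, Theorem~\ref{thm:one} is tight up to a constant factor and Corollary~\ref{cor} up to a factor $O(\log T)$.

\section{Lower bounds against malicious analysts}\label{sec:general}
We first prove a lower bound for vector-valued queries, and then express these queries as gradients.

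\begin{theorem}\label{thm:vec}
Let $0<\eps\le1/5$, $\gamma,\delta\in[0,1)$ and $T\ge1$. There are an integer $k$, a finite family $\Q$ of $k$-dimensional queries, and a randomized analyst asking queries from $\Q$, such that every oracle that is $(\eps,\gamma,\delta)$-accurate for $T$ rounds against this analyst has $m\ge(1-\gamma)T/(16\eps^2)$.
\end{theorem}

\subsection{Overview and technical preliminaries}
Take secret orthonormal vectors $u_0,\dots,u_N$, and let individual $i\in[N]$ hold $z_i=(u_0+u_i)/2$. For large $N$ the population mean is close to $u_0/2$. Suppose the oracle answers with a combination $a=\sum_i c_iz_i$ of the vectors in its sample. Accuracy forces $\sum_i c_i\approx1$ and $\sum_i c_i^2=O(\eps^2)$, so $\Omega(1/\eps^2)$ coefficients are nonzero. The analyst can compute $c_i=2\ip{a}{u_i}$, and so learns which individuals were used.

The next lemma says that, in high dimension, any answer behaves like such a combination. A \emph{random frame} $(u_0,\dots,u_N)$ consists of the first $N+1$ columns of a uniformly random orthogonal $k\times k$ matrix $U$.

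\begin{lemma}\label{lem:rot}
Let $k>N$ and $I\subseteq[N]$. Draw a random frame and condition on the vectors $u_0+u_i$, $i\in I$. For every $a\in\ball^k$, with conditional probability at least $1-N^2(N+1)/(k-N)$,
\begin{equation}\label{eq:good}
|\ip{a}{u_j}|\le\frac1N\ \text{ for all } j\in[N]\setminus I,
\qquad\text{and}\qquad
\Big|\Big\langle a,\,u_0-\sum_{i\in I}u_i\Big\rangle\Big|\le\frac1N .
\end{equation}
\end{lemma}
\begin{proof}
The conditioning reveals $U$ on a fixed subspace of dimension $|I|$, and leaves it a uniformly random isometry between the orthogonal complements of this subspace and of its image. Each vector $y$ paired with $a$ in \eqref{eq:good} is orthogonal to all the revealed vectors. It is therefore uniform on a sphere centered at the origin in a subspace of dimension $k-|I|$, and $\E\ip{a}{y}^2\le\|y\|^2/(k-N)$. The squared norms of these vectors $y$ sum to $N+1$. Markov's inequality and a union bound finish the proof.
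\end{proof}

\subsection{Proof of Theorem~\ref{thm:vec}}
Let $N=\lceil T/\eps^2\rceil\ge25$, and choose $k>N$ so that $TN^2(N+1)/(k-N)<1-\delta$.

\paragraph{The analyst}
A data point $x$ is a list of vectors $x_{t,B}\in\ball^k$, one for each $t\in[T]$ and $B\subseteq[N]$. The family $\Q$ consists of the queries $q_{t,B}(x)=x_{t,B}$. For each pair $(t,B)$ the analyst draws an independent random frame $(u^{t,B}_0,\dots,u^{t,B}_N)$. It defines data points $x^{(1)},\dots,x^{(N)}$ by
\[
x^{(i)}_{t,B}=\begin{cases}\frac12\big(u_0^{t,B}+u_i^{t,B}\big)& i\notin B,\\[2pt] 0& i\in B,\end{cases}
\]
and lets $D$ be the distribution of $x^{(i)}$ for a uniform $i\in[N]$.

The analyst keeps a set of exposed individuals, starting from $B_1=\emptyset$. In round $t$ it asks $q_{t,B_t}$, receives $a_t$, and sets
\[
R_t=\big\{i\in[N]:\ip{a_t}{u_i^{t,B_t}}>1/N\big\},\qquad B_{t+1}=B_t\cup R_t .
\]
Fix an oracle that is accurate against this analyst. We may assume $m\le N/16$, as otherwise we are done. Its sample is $x^{(i_1)},\dots,x^{(i_m)}$, where the indices are independent of the frames. Let $J=\{i_1,\dots,i_m\}$.

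\paragraph{Only sampled individuals are exposed}
Fix $t$. Condition on the indices $i_1,\dots,i_m$, the sample $S$, the coins of the oracle, and all frames $(s,B)$ with $s<t$. This determines $B_t$ and $a_t$. Since the frames are independent, the frame $(t,B_t)$ is conditioned only on the vectors $u_0+u_i$ that appear in $S$, namely those with $i\in I_t:=J\setminus B_t$. So Lemma~\ref{lem:rot} applies to this frame, with $a=a_t$ and $I=I_t$.

By the choice of $k$ and a union bound, with positive probability \eqref{eq:good} holds in every round and at least $(1-\gamma)T$ answers are $\eps$-accurate. Fix such an outcome. The first part of \eqref{eq:good} gives $R_t\subseteq J\setminus B_t$. Hence the sets $R_t$ are disjoint subsets of $J$, and
\begin{equation}\label{eq:count}
|R_1|+\dots+|R_T|\le m .
\end{equation}

\paragraph{An accurate answer exposes many individuals}
Consider a round with an $\eps$-accurate answer, and drop $t$ from the notation. Let $y=u_0-\sum_{i\in R}u_i$. The inner product $\ip{u_0+u_i}{y}$ is $0$ for $i\in R$ and $1$ otherwise, so
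\[
\ip{q(D)}{y}=\frac{N-|B\cup R|}{2N}\ge\frac{N-m}{2N}\ge\frac{15}{32}.
\]
On the other hand, by the second part of \eqref{eq:good} and the definition of $R$,
\[
\ip{a}{y}=\Big\langle a,\,u_0-\sum_{i\in I}u_i\Big\rangle+\sum_{i\in I\setminus R}\ip{a}{u_i}\le\frac{1+m}{N}\le\frac1{25}+\frac1{16}.
\]
Subtracting and applying the Cauchy--Schwarz inequality,
\[
\frac13\le\ip{q(D)-a}{y}\le\eps\sqrt{|R|+1}.
\]
Since $\eps\le1/5$, this gives $|R|\ge1/(9\eps^2)-1\ge1/(16\eps^2)$. There are at least $(1-\gamma)T$ such rounds, and the theorem follows from \eqref{eq:count}.\qed

\subsection{Proof of Theorem~\ref{thm:one}}
Take $k$, $\Q$ and the analyst of Theorem~\ref{thm:vec} for accuracy $2\eps$. For $w=(s,z)\in\R^{\Q}\times\R^k$, define
\[
f(w,x)=\frac12\max_{q\in\Q}\big\{s(q)+\ip{z}{q(x)}\big\},
\]
ignoring any further coordinates. This function is convex and $1$-Lipschitz, and does not depend on the coins of the analyst.

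To ask $q$, the analyst sends $w=(\mathbf 1_q,0)$, where $\mathbf 1_q$ is the basis vector indexed by $q$. At this point $q$ is the unique maximizer for every $x$, so $\nabla F(w)=\frac12(\mathbf 1_q,q(D))$. Doubling the $z$-part of an $\eps$-accurate gradient and projecting it onto $\ball^k$ therefore gives a $2\eps$-accurate answer to $q$. Thus an $(\eps,\gamma,\delta)$-accurate first-order oracle yields a $(2\eps,\gamma,\delta)$-accurate oracle against the analyst of Theorem~\ref{thm:vec}, and $m\ge(1-\gamma)T/(64\eps^2)$.\qed

\section{Gradient Descent}\label{sec:gd}

\subsection{Brief overview}
Suppose we want a gradient step of unit learning rate to move from a point $c$, the \emph{source}, to a point $c'$, the \emph{target}. On the function
\[
p\mapsto\tfrac14\|p\|^2+\ip{\tfrac12c-c'}{p},
\]
the step maps $p$ to $c'+\frac12(p-c)$. It makes the desired move and halves any error in the starting point. Errors of the oracle therefore do not accumulate.

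We take a maximum of such functions, one for each move we need. The term $\frac12\ip{c}{p}$ favors moves whose source is close to the current point. Each state $v$ of the analyst gets two orthogonal directions $e_v$ and $b_v$. An \emph{ask} move goes from $e_v$ to $b_v+q_v(D)$, where $q_v$ is the query asked in state $v$. For each possible answer $a$, a \emph{read} move goes from $b_v+a$ to the next state $e_{va}$.

\subsection{The Construction}
Let $n=\lfloor T/2\rfloor$. We halve all queries and double all answers. So from now on queries take values in $\frac12\ball^k$, and we aim for error $16\eps$.

Fix a finite $\eps$-net $G\subseteq\frac12\ball^k$ with $0\in G$. Our oracle will answer with elements of $G$. A \emph{node} is a sequence $v$ of $|v|\le n$ elements of $G$. We write $\emptyset$ for the empty sequence and $va$ for $v$ followed by $a$. Once its coins are fixed, an analyst is described by $D$ and by the query $q_v$ that it asks after each sequence of answers $v$ with $|v|<n$.

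\paragraph{Coordinates}
Identify $\R^k$ with the first $k$ coordinates of $\R^d$, and let $K=\lceil4n|G|/(\eps^4\delta)\rceil$. Give each node $v$ its own set of $K+1$ further coordinates. Let $b_v$ be the basis vector of the first of these, and let $e_v$ be the basis vector of a uniformly random one of the other $K$. Also draw $\zeta_v$ uniformly from $[0,\eps^2]$, to break ties. All these choices are independent.

\paragraph{Defining $f$}
For $|v|<n$ and $a\in G$, define the following affine functions of $p\in\R^d$, which we call \emph{pieces}:
\begin{align*}
\ask_v(p,x)&=\big\langle\tfrac12e_v-(b_v+q_v(x)),\,p\big\rangle,\\
\rd_{v,a}(p,x)&=\big\langle\tfrac12(b_v+a)-e_{va},\,p\big\rangle-\tfrac14\|a\|^2+\zeta_{va}.
\end{align*}
Each piece has slope $\frac12c-c'(x)$. The source $c$ and target $c'$ are $e_v$ and $b_v+q_v(x)$ in the first line, and $b_v+a$ and $e_{va}$ in the second. All of these have norm at most $\sqrt5/2$, so every piece is $2$-Lipschitz. The read pieces do not depend on $x$.

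Let $H$ be the Huber function, equal to $\frac14\|p\|^2$ for $\|p\|\le2$ and to $\|p\|-1$ otherwise. It is convex, differentiable and $1$-Lipschitz. With $\ell$ ranging over the pieces, set
\[
p(w)=e_\emptyset+\frac3\eta\,w,\qquad
f_\ell(w,x)=\frac\eta9\Big(H(p(w))+\ell(p(w),x)\Big),\qquad
f=\max_\ell f_\ell .
\]
Since $\nabla f_\ell=\frac13(\nabla H+\nabla\ell)$, the function $f$ is convex and $1$-Lipschitz. We describe an iterate $w$ by its \emph{position} $p(w)$. In particular, GD starts at position $e_\emptyset$.

Call a piece $\ell$ \emph{active} at $p$ if, for every $x$, it is strictly larger at $p$ than all other pieces. If $\ell$ is active at $p(w)$, then $f(\cdot,x)$ and $f_\ell(\cdot,x)$ agree near $w$, so they have the same value and gradient at $w$. The next two lemmas identify the largest pieces and describe one step.

\begin{lemma}\label{lem:active}
Let $|v|<n$ and $\mu\in\frac12\ball^k$.
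\begin{enumerate}
\item[(i)] If $\|p-e_v\|\le8\eps$, then $\ask_v$ is active at $p$.
\item[(ii)] If $\|p-(b_v+\mu)\|\le8\eps$, then for every $x$, only pieces of the form $\rd_{v,a}$ can be largest at $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
At $e_v$, the piece $\ask_v$ equals $\frac12$, and every other piece is at most $\eps^2$. At $b_v+\mu$, the piece $\rd_{v,0}$ is at least $\frac12$, every ask piece is at most $\frac14$, and every $\rd_{u,a}$ with $u\ne v$ is at most $\frac18+\eps^2$. In both cases the gap is at least $\frac14$. Moving the point by $8\eps$ changes the difference of two pieces by at most $32\eps<\frac14$.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that a piece with source $c$ and target $c'$ is active at $p=p(w)$, and that $\|p-c\|\le9\eps$. If GD steps from $w$ using $g$ with $\|g-\nabla F(w)\|\le\eps$, then its new position $p^+$ satisfies
\[
\|p^+-c'(D)\|\le\tfrac12\|p-c\|+3\eps,\qquad\text{where } c'(D)=\E_{x\sim D}c'(x).
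\]
\end{lemma}
\begin{proof}
Since $\|p\|\le2$, we have $3\nabla F(w)=\frac12p+\frac12c-c'(D)$. Before projection, the new position is
\[
p-3g=c'(D)+\tfrac12(p-c)+3\big(\nabla F(w)-g\big).
\]
This point satisfies the claimed bound, and so has norm at most $2$. The corresponding iterate has norm at most $\frac\eta3(2+1)\le1$, so the projection does not move it.
\end{proof}

\paragraph{Defining the oracle}
The oracle $\Or$ draws all $e_v$ and $\zeta_v$, gives its sample to $\Or_F$, and sets $v=\emptyset$ and $w=0$. To \emph{step with a piece $\ell$} means to give $\Or_F$ the point $w$ and the function $x\mapsto(f_\ell(w,x),\nabla f_\ell(w,x))$, and then to update $w$ by \eqref{eq:gd} using the reply. When the query $q_v$ arrives, $\Or$ does the following.
\begin{enumerate}
\item Step with $\ask_v$.
\item Choose $a\in G$ maximizing $\rd_{v,a}$ at the new position.
\item Step with $\rd_{v,a}$, answer $a$, and replace $v$ by $va$.
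\end{enumerate}
This procedure uses no query that has not yet been asked, so it is a valid oracle. The full function $f$ appears only in the analysis.

\subsection{Proof of Theorem~\ref{thm:two}}
Fix the coins of the analyst. We compare two runs of $\Or_F$, which use the same sample, the same coins, and the same $e_v$ and $\zeta_v$. The \emph{simulated run} is the one carried out by $\Or$. The \emph{real run} is the interaction with GD on $f$. Consider two events.
\begin{itemize}
\item[$E_1$:] In the real run, every gradient estimate is $\eps$-accurate.
\item[$E_2$:] Whenever the simulated run executes item 2 at a node $v$ and position $p$, the maximizer is unique and, if $\|p\|\le2$, then $|\ip{e_{va}}{p}|\le\eps^2$ for all $a\in G$.
\end{itemize}
The objective $f$ is independent of the sample and of the coins of $\Or_F$, so $\Pr[E_1]\ge1-\delta$.

When the simulated run reaches item 2 at a node $v$, it has not yet used any $e_{va}$ or $\zeta_{va}$. Given the run so far, these are still independent and uniform. Hence a tie has probability zero. Moreover, a vector of norm at most $2$ has at most $4/\eps^4$ coordinates larger than $\eps^2$ in absolute value. A union bound over rounds and answers shows that $E_2$ fails with probability at most $4n|G|/(\eps^4K)\le\delta$.

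Assume $E_1$ and $E_2$. We prove by induction that whenever $\Or$ arrives at a node $v$,
\begin{equation}\label{eq:inv}
\text{the two runs have agreed so far, and their position $p$ satisfies }\|p-e_v\|\le8\eps .
\end{equation}
This holds for $v=\emptyset$. Suppose it holds at a node $v$ with $|v|<n$, and let $\mu=q_v(D)$.

\paragraph{The ask step}
By Lemma~\ref{lem:active}(i), $\ask_v$ is active. So $\Or_F$ receives the same input in both runs and gives the same reply, which is accurate by $E_1$. By Lemma~\ref{lem:step}, the new position is
\begin{equation}\label{eq:r}
p'=b_v+r,\qquad\text{where }\|r-\mu\|\le4\eps+3\eps=7\eps .
\end{equation}

\paragraph{The read step}
Let $a$ be the answer chosen in item 2. By Lemma~\ref{lem:active}(ii) and the uniqueness in $E_2$, the piece $\rd_{v,a}$ is active at $p'$. So the runs agree in this step too. For every $a'\in G$, completing the square gives
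\[
\rd_{v,a'}(p',x)=C-\tfrac14\|r-a'\|^2+\big(\zeta_{va'}-\ip{e_{va'}}{p'}\big),
\]
where $C=\frac12\ip{b_v}{p'}+\frac14\|r\|^2$ does not depend on $a'$. Since $\|p'\|\le2$, the term in parentheses lies in $[-\eps^2,2\eps^2]$ by $E_2$. Some $a'\in G$ is within $\eps$ of $\mu$, and hence within $8\eps$ of $r$. Comparing it with the maximizer $a$ gives
\[
\|r-a\|^2\le64\eps^2+12\eps^2<(9\eps)^2 .
\]
Together with \eqref{eq:r}, this shows that $\|a-\mu\|\le16\eps$, so the answer is accurate. It also shows that $p'$ is within $9\eps$ of the source $b_v+a$. By Lemma~\ref{lem:step}, the next position is within $\frac92\eps+3\eps\le8\eps$ of $e_{va}$. This proves \eqref{eq:inv} at $va$.

Thus, with probability at least $1-2\delta$, all $n$ answers have error at most $16\eps$. For the original queries the error is at most $32\eps$.

\paragraph{Post-hoc generalization}
At the ask step of a visited node $v$, the gradient $\nabla f(w,x)$ equals $-\frac13q_v(x)$ plus a vector that does not depend on $x$. Therefore
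\[
\|q_v(S)-q_v(D)\|=3\,\Big\|\frac1m\sum_{i=1}^m\nabla f(w,x_i)-\nabla F(w)\Big\| .
\]
If $\Or_F$ is post-hoc generalizing, then outside one more event of probability at most $\delta$, the right side is at most $3\eps$ throughout the real run. For the original queries the gap is then at most $6\eps<7\eps$, with probability at least $1-3\delta$.\qed

\subsection{Proof of Corollary~\ref{cor}}
Take the domain and the integer $k$ of Theorem~\ref{thm:vec}, for $\lfloor T/2\rfloor$ rounds and parameters $(32\eps,0,2\delta)$. This is allowed, since $32\eps\le1/5$ and $2\delta<1$. Theorem~\ref{thm:two} turns the FOA oracle into an oracle for $k$-dimensional queries with these parameters. Hence $m\ge\lfloor T/2\rfloor/(2^{14}\eps^2)$.\qed

\end{document}
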